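\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}

\title{Complete monotonicity and sharp uniform bounds for the Gini coefficient of the negative binomial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gini coefficient of the negative binomial distribution as a function of the dispersion parameter $k$ and the mean $R$. It is known to decrease in each of them. We prove that it is completely monotone along every half-line in the quadrant $k,R>0$, and in particular in $k$ at a fixed mean. We also replace the asymptotics of Milewska, van der Hofstad and Zwart for small and large $k$ by two-sided bounds with optimal constants, valid for all parameters, and by expansions of every order whose errors are uniform in the success probability. Finally, we show that the coefficient lies strictly between those of the gamma and Poisson distributions with the same coefficient of variation.
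\end{abstract}

\section{Introduction}
Two populations with the same mean can differ greatly in how evenly the total is shared. The Gini coefficient expresses this by a number between $0$ and $1$. It comes from the study of incomes, but it makes sense for any non-negative quantity with a finite positive mean, such as the number of people infected by one patient.

The standard model for this number is the negative binomial distribution with mean $R$ and dispersion parameter $k$ (see \cite{Lloyd}). We write $G(k,R)$ for its Gini coefficient and $p=k/(k+R)$ for its success probability. A hypergeometric formula for $G$ goes back to Ramasubban \cite{Ramasubban}. Milewska, van der Hofstad and Zwart \cite{MHZ} proposed $G$ as a measure of overdispersion in epidemics. They proved in \cite[Theorems 4.2 and 4.3]{MHZ} that, for fixed $p$,
\begin{align}\label{old}
G=1+ck+o(k)\quad\text{as }k\to0,\qquad \sqrt{k}\,G\longrightarrow\frac{1}{\sqrt{\pi(1-p)}}\quad\text{as }k\to\infty,
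\end{align}
with an explicit $c=c(p)$, and they left open whether $G$ decreases in $k$. That question is settled by a theorem of McVinish and Lester \cite[Theorem 1]{ML}: the negative binomial distribution decreases in the Lorenz order in both $k$ and $R$. Hence $G$ decreases along every half-line contained in the quadrant $k,R>0$. To our knowledge, these are the strongest earlier results on the shape of $G$.

Our main result determines the sign of every derivative along these half-lines. For all $k,R>0$ and all $\alpha,\beta\geq0$, not both zero, we prove that
\begin{align*}
(-1)^n\Big(\alpha\frac{\partial}{\partial k}+\beta\frac{\partial}{\partial R}\Big)^nG(k,R)>0,\qquad n=0,1,2,\ldots
\end{align*}
When $p$ is constant along the half-line, this follows at once from an integral representation. That argument is not available when $p$ varies, as it does if one compares diseases with the same reproduction number, and we use the analytic continuation of $G$ instead.

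We also remove the assumption in \eqref{old} that $p$ is fixed. The parameter that governs both limits turns out to be $\kappa=kR/(k+R)$. With $q=1-p$, we show that for all $k>0$ and $p\in(0,1)$,
\begin{align*}
e^{ck}<G<1+ck+\Big(\frac{\pi^2}{6}+2\log^22\Big)\kappa^2,\qquad
\frac{1}{\sqrt{\pi\kappa+1}}<G<\frac{1}{\sqrt{\pi\kappa+\pi(1+q^2)/8}},
\end{align*}
and we expand $G$ to every order in $\kappa$ and in $1/\kappa$, uniformly in $p$.

Related results exist for other functionals of the negative binomial distribution. Abel, Gawronski and Neuschel \cite{AGN} showed that the probability that two independent copies coincide is completely monotone in the mean when $k$ is fixed. Elezovi\'c \cite{Elezovic} expanded the mean absolute deviation to every order as $k\to\infty$, for $p$ in a compact subset of $(0,1)$.

We proceed as follows. Section \ref{sec_rep} contains the integral representations on which we rely. In Section \ref{sec_distr} we use them to compare the Poisson, gamma and negative binomial distributions. In Section \ref{sec_appl} we state the bounds for small and large $k$ (Theorems \ref{thm_small} and \ref{thm_large}) and the complete monotonicity (Theorem \ref{thm_cm}). Section \ref{sec_concl} concludes, and the Appendix contains the proofs of these three theorems.

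\section{Representations of the Gini coefficient}\label{sec_rep}

We work with the usual definition through the mean difference.

\begin{definition}[Gini coefficient]
Let $X\geq0$ satisfy $0<\E[X]<\infty$, and let $X_1,X_2$ be independent copies of $X$. Then $G(X)=\E[|X_1-X_2|]/(2\E[X])$.
\end{definition}

For $k>0$ and $p\in(0,1)$, we write $X\sim NB(k,p)$ if $\Prob(X=j)=\frac{\Gamma(k+j)}{\Gamma(k)j!}p^k(1-p)^j$ for $j\geq0$. Throughout the paper,
\begin{align*}
q=1-p,\qquad R=\E[X]=\frac{kq}{p},\qquad \kappa=\frac{\E[X]^2}{\Var X}=qk=\frac{kR}{k+R},\qquad \rho=\frac{p}{1+q}=\frac{k}{k+2R},
\end{align*}
and $G=G(k,R)=G(X)$. We also put $x_+=\max(x,0)$.

\subsection{Representation in terms of Euler integrals}

Formula \eqref{euler} below is an Euler integral for the hypergeometric function of \cite{Ramasubban}. We give a short derivation by the Fourier method, in the spirit of \cite{MHZ}.

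\begin{theorem}[Euler integrals for the Gini coefficient]\label{thm_euler}
For all $k,R>0$,
\begin{align}\label{euler}
G(k,R)=\frac{2}{\pi(1-\rho)}\int_\rho^1y^{2k-1}\sqrt{\frac{y^2-\rho^2}{1-y^2}}\dd y.
\end{align}
Moreover,
\begin{align}\label{average}
G(k,R)=\int_0^1H(k,\tau R)\dd\tau,\qquad\text{where}\quad H(k,R)=\frac2\pi\int_\rho^1\frac{y^{2k+1}\dd y}{\sqrt{(1-y^2)(y^2-\rho^2)}}.
\end{align}
\end{theorem}

\begin{proof}
Every integer $n$ satisfies $|n|=\frac1\pi\int_0^\pi\frac{1-\cos n\theta}{1-\cos\theta}\dd\theta$. We apply this to $X_1-X_2$ and substitute $\xi=\cot(\theta/2)$. For an integer-valued $X$ with characteristic function $\hat p_X$, this gives
\begin{align}\label{fourier}
G(X)=\frac{1}{2\pi\E[X]}\int_0^\infty\big(1-|\hat p_X(\theta)|^2\big)\dd\xi,\qquad \sin^2\frac\theta2=\frac{1}{1+\xi^2}.
\end{align}
For $X\sim NB(k,p)$ we have $|\hat p_X(\theta)|^2=Y(\xi)^{2k}$, where
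\begin{align*}
Y(\xi)^2=\frac{p^2}{p^2+4q\sin^2(\theta/2)}=\frac{\rho^2(1+\xi^2)}{1+\rho^2\xi^2}.
\end{align*}
The function $Y$ increases from $\rho$ to $1$, and its inverse is $y\mapsto\rho^{-1}\sqrt{(y^2-\rho^2)/(1-y^2)}$. Writing $1-Y^{2k}=\int_Y^12ky^{2k-1}\dd y$ and using Tonelli's theorem, we find
\begin{align}\label{RG}
R\,G(k,R)=\frac k\pi\int_0^1\frac{y^{2k-1}}{\sqrt{1-y^2}}\sqrt{(y^2/\rho^2-1)_+}\dd y.
\end{align}
This is \eqref{euler}, since $k/(R\rho)=2/(1-\rho)$.

Now fix $k$ and $y$, and recall that $1/\rho=1+2R/k$. As a function of $R$, the last square root in \eqref{RG} is absolutely continuous and vanishes at $0$. Its derivative is $2y^2/(k\sqrt{y^2-\rho^2})$ if $\rho<y$, and $0$ if $\rho>y$. Tonelli's theorem yields $R\,G(k,R)=\int_0^RH(k,r)\dd r$, which is \eqref{average}.
\end{proof}

\subsection{Representation in terms of the Laplace transform}

For $q\in[0,1]$ and $x>0$, define
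\begin{align}\label{def_g}
A_q(x)=\frac{qx}{2}\coth\frac{qx}{2}-\frac{(1+q^2)x}{4},\qquad g_q(x)=\frac1\pi\sqrt{\frac{A_q(x)_+}{x}},
\end{align}
where $A_0(x)=1-x/4$ by continuity.

\begin{theorem}[Laplace representation of the Gini coefficient]\label{thm_laplace}
For each $q\in[0,1]$, the function $g_q$ is a probability density on $(0,\infty)$. If $V_q$ has this density, then for all $k>0$ and $p\in(0,1)$,
\begin{align}\label{laplace}
G=\E\big[e^{-\kappa V_q}\big].
\end{align}
\end{theorem}

\begin{proof}
Substitute $y=e^{-qx/2}$ in \eqref{euler}. We have $1-\rho=2q/(1+q)$ and
\begin{align*}
\frac{(1+q)^2(y^2-\rho^2)}{1-y^2}=\frac{4q}{e^{qx}-1}-(1-q)^2=\frac{4A_q(x)}{x},
\end{align*}
so that $G=\int_0^\infty e^{-\kappa x}g_q(x)\dd x$. The disjoint events $\{X_1=0<X_2\}$ and $\{X_2=0<X_1\}$ show that $G\geq\Prob(X=0)=p^k$, while $G\leq1$. Letting $k\to0$ gives $\int_0^\infty g_q(x)\dd x=1$ for $0<q<1$. The remaining functions
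\begin{align}\label{g01}
g_0(x)=\frac{1}{2\pi}\sqrt{(4/x-1)_+},\qquad g_1(x)=\frac{1}{\pi\sqrt{e^x-1}}
\end{align}
integrate to $1$ by the beta integral.
\end{proof}

\section{Gini coefficient for three related distributions}\label{sec_distr}

The endpoints $q=0$ and $q=1$ of \eqref{laplace} also describe Gini coefficients. Each distribution in this section has coefficient of variation $\kappa^{-1/2}$.

\subsection{Poisson distribution}
If $X\sim\text{Poisson}(\kappa)$, then $|\hat p_X(\theta)|^2=\exp(-4\kappa/(1+\xi^2))$, and \eqref{fourier} becomes
\begin{align*}
G(X)=\frac1{2\pi}\int_0^\infty\int_0^{4/(1+\xi^2)}e^{-\kappa x}\dd x\dd\xi=\E\big[e^{-\kappa V_0}\big].
\end{align*}
The substitution $x=2-2\cos\phi$ turns the last expectation into $e^{-2\kappa}(I_0(2\kappa)+I_1(2\kappa))$, the formula in modified Bessel functions from \cite{Ramasubban}.

\subsection{Gamma distribution}
By \eqref{g01} and the beta integral,
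\begin{align}\label{gamma}
\E\big[e^{-\kappa V_1}\big]=\frac{\Gamma(\kappa+1/2)}{\sqrt\pi\,\Gamma(\kappa+1)}.
\end{align}
This is the classical value of the Gini coefficient of a gamma distribution with shape $\kappa$ (see \cite{MJ}).

\subsection{Negative binomial distribution}

We use the standard single-crossing argument (see \cite[Section 1.A]{SS}). Let $f$ and $\tilde f$ be densities of two different distributions on $(0,\infty)$, with $f\geq\tilde f$ on $(0,x_0)$ and $f\leq\tilde f$ on $(x_0,\infty)$. If $h$ is strictly increasing and integrable under both, then
\begin{align}\label{crossing}
\int_0^\infty h\,(\tilde f-f)\dd x=\int_0^\infty\big(h-h(x_0)\big)(\tilde f-f)\dd x>0.
\end{align}

\begin{theorem}[Comparison at a fixed coefficient of variation]\label{thm_compare}
Let $0\leq q<q'\leq1$. Then $\E[h(V_q)]<\E[h(V_{q'})]$ for every strictly increasing $h$ for which both sides are finite. Consequently, for fixed $\kappa$, the Gini coefficient of $NB(\kappa/q,1-q)$ is strictly decreasing in $q\in(0,1)$, and
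\begin{align}\label{sandwich}
\frac{\Gamma(\kappa+1/2)}{\sqrt\pi\,\Gamma(\kappa+1)}<G<e^{-2\kappa}\big(I_0(2\kappa)+I_1(2\kappa)\big).
\end{align}
These are the best bounds that depend on $\kappa$ alone.
\end{theorem}

\begin{proof}
Put $D(x)=(A_{q'}(x)-A_q(x))/x$. Then $D(0+)=(q^2-q'^2)/4<0$. Since $\sinh(z)/z$ is increasing,
\begin{align*}
4D'(x)=\frac{q^2}{\sinh^2(qx/2)}-\frac{q'^2}{\sinh^2(q'x/2)}>0,
\end{align*}
where the first term means $4/x^2$ if $q=0$. As $g_q$ and $g_{q'}$ have the same integral, $D$ must change sign, and it does so once. Thus \eqref{crossing} applies with $f=g_q$ and $\tilde f=g_{q'}$.

Taking $h(x)=-e^{-\kappa x}$ gives the monotonicity and \eqref{sandwich}. By Scheff\'e's lemma, $\E[e^{-\kappa V_q}]$ is continuous in $q\in[0,1]$, so the two bounds are approached as $q\to1$ and $q\to0$.
\end{proof}

\section{Applications to epidemics}\label{sec_appl}

When $X$ counts secondary infections, $R$ is the reproduction number, and a small value of $k$ indicates superspreading \cite{Lloyd}. To isolate the effect of $k$, one keeps $R$ fixed. Then $p\to0$ as $k\to0$ and $p\to1$ as $k\to\infty$, so neither limit is covered by \eqref{old}. In Section \ref{sec_asym} we give estimates that hold however $p$ varies. In Section \ref{sec_cm} we describe the shape of $G$ between the two extremes. The three theorems are proved in the Appendix.

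\subsection{Uniform asymptotic behavior of the Gini coefficient}\label{sec_asym}

Let $\mu_n(q)=\E[V_q^n]$. These moments are finite, because $V_q$ is bounded for $q<1$ and $V_1$ has an exponential tail.

\begin{theorem}[Bounds and expansion for $k$ small]\label{thm_small}
For all $k>0$, $p\in(0,1)$ and $N\geq1$,
\begin{align}\label{small_N}
0<(-1)^N\bigg(G-\sum_{n=0}^{N-1}\frac{\mu_n(q)}{n!}(-\kappa)^n\bigg)<\frac{\mu_N(1)}{N!}\,\kappa^N,
\end{align}
and $\mu_N(1)$ cannot be replaced by a smaller constant independent of $p$. With
\begin{align*}
c=-q\mu_1(q)=-\frac{(1+q)\log(1+q)+(1-q)\log(1-q)}{q},
\end{align*}
we have
\begin{align}\label{small_2}
e^{ck}<G<1+ck+\Big(\frac{\pi^2}{6}+2\log^22\Big)\kappa^2,
\end{align}
where the upper bound is the case $N=2$ of \eqref{small_N}.
\end{theorem}

For the second regime, define polynomials $a_n(q)$ by the Taylor series $\sqrt{A_q(x)}=\sum_{n\geq0}a_n(q)x^n$.

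\begin{theorem}[Bounds and expansion for $k$ large]\label{thm_large}
For all $k>0$ and $p\in(0,1)$,
\begin{align}\label{large_2}
\frac{1}{\sqrt{\pi\kappa+1}}<G<\frac{1}{\sqrt{\pi\kappa+\pi(1+q^2)/8}}.
\end{align}
For each fixed $p$, the constants $1$ and $\pi(1+q^2)/8$ are best possible. Moreover, for every $N\geq1$ there is a constant $C_N$, independent of $k$ and $p$, such that
\begin{align}\label{large_N}
\bigg|\sqrt{\pi\kappa}\,G-\sum_{n=0}^{N-1}\frac{\Gamma(n+1/2)}{\sqrt\pi}\,\frac{a_n(q)}{\kappa^n}\bigg|\leq\frac{C_N}{\kappa^N}.
\end{align}
In particular, uniformly in $p$,
\begin{align}\label{large_3}
\sqrt{\pi\kappa}\,G=1-\frac{1+q^2}{16\kappa}-\frac{3-10q^2+3q^4}{512\kappa^2}+O(\kappa^{-3}).
\end{align}
\end{theorem}

Since $\kappa=qk$, these two theorems contain \eqref{old}. Our $c$ agrees with the expression in $\lambda=p/q$ given in \cite[Theorem 4.2]{MHZ}; the expression in $p$ printed next to it contains a misprint. In the limit $q\to1$, the bounds \eqref{large_2} become Watson's inequalities \cite{Watson} for the ratio \eqref{gamma}.

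\begin{remark}
We have $\min(k,R)/2\leq\kappa<\min(k,R)$. By \eqref{sandwich} and \eqref{large_2}, along an arbitrary sequence of parameters, $G\to1$ if and only if $\min(k,R)\to0$. Likewise, $\sqrt{\pi qk}\,G\to1$ if and only if $\min(k,R)\to\infty$. For fixed $R$ and $k\to0$, \eqref{small_2} gives $G=1-2k\log2+o(k)$.
\end{remark}

\begin{remark}
The first COVID-19 data set in \cite[Table 1]{MHZ} has $k=0.06$ and $p=0.008$. For these values, \eqref{small_2} guarantees that $1+ck$ underestimates $G$ by less than $0.0093$. The two values reported in that table differ by $0.0076$.
\end{remark}

\subsection{Complete monotonicity of the Gini coefficient}\label{sec_cm}

A smooth function $f$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^nf^{(n)}\geq0$ for all $n\geq0$. By Bernstein's theorem, this holds if and only if $f$ is the Laplace transform of a positive measure on $[0,\infty)$. Thus \eqref{laplace} shows that $G$ is completely monotone in $k$ for fixed $p$, that is, along half-lines starting from the origin. The next theorem covers all half-lines in the quadrant.

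\begin{theorem}[Complete monotonicity along half-lines]\label{thm_cm}
Let $\alpha,\beta\geq0$, not both zero. For all $k,R>0$ and $n\geq0$,
\begin{align}\label{cm}
(-1)^n\Big(\alpha\frac{\partial}{\partial k}+\beta\frac{\partial}{\partial R}\Big)^nG(k,R)>0.
\end{align}
In particular, for every fixed $R>0$, the function $k\mapsto G(k,R)$ is the Laplace transform of a probability distribution on $[0,\infty)$.
\end{theorem}

The case $n=1$ is the monotonicity of $G$ known from \cite{ML}. Laplace transforms are log-convex, so at a given reproduction number, equal increments of $k$ produce ever smaller relative reductions of $G$.

\begin{remark}
The theorem cannot be strengthened to complete monotonicity in the pair $(k,R)$, which would require $\partial_k\partial_RG\geq0$ everywhere. Indeed, the integral of $\partial_k\partial_RG$ over $[\eta,k]\times[\eta,R]$ tends to $G(k,R)-1<0$ as $\eta\to0$.
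\end{remark}

\section{Conclusion}\label{sec_concl}

The Gini coefficient of the negative binomial distribution is completely monotone along every half-line in the $(k,R)$-quadrant. Its size is controlled by the single parameter $\kappa=kR/(k+R)$, with the gamma and Poisson distributions as the extreme cases. Its approximations for small and large $\kappa$ come with error bounds that are uniform in $p$, so they apply to fitted offspring distributions in which $k$ and $p$ are both small.

Our proofs use the explicit form of the distribution, and they concern the Gini coefficient rather than the whole Lorenz curve treated in \cite{ML}. It would be interesting to know which other mixed Poisson families have a completely monotone Gini coefficient at a fixed mean.

\appendix
\section{Asymptotics and complete monotonicity of the Gini coefficient}

\subsection{Proof of Theorem \ref{thm_small}}

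For $z>0$, Taylor's formula gives
\begin{align*}
0<(-1)^N\bigg(e^{-z}-\sum_{n=0}^{N-1}\frac{(-z)^n}{n!}\bigg)<\frac{z^N}{N!}.
\end{align*}
Put $z=\kappa V_q$ and take expectations. Since $\mu_N(q)<\mu_N(1)$ by Theorem \ref{thm_compare}, we obtain \eqref{small_N}. For fixed $q$ and $\kappa\to0$, the middle term of \eqref{small_N} is asymptotic to $\mu_N(q)\kappa^N/N!$. By Fatou's lemma, $\liminf_{q\to1}\mu_N(q)\geq\mu_N(1)$, so the constant is optimal.

By \eqref{laplace}, $-q\mu_1(q)$ is the derivative of $G$ in $k$ at $k=0$, with $p$ fixed. The substitution $y^2=\cos^2\phi+\rho^2\sin^2\phi$ in \eqref{average} gives
\begin{align*}
H=\frac2\pi\int_0^{\pi/2}(\cos^2\phi+\rho^2\sin^2\phi)^k\dd\phi.
\end{align*}
For fixed $\rho$, the derivative of this expression at $k=0$ is the classical integral
\begin{align*}
\frac2\pi\int_0^{\pi/2}\log(\cos^2\phi+\rho^2\sin^2\phi)\dd\phi=2\log\frac{1+\rho}{2}.
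\end{align*}
Also by \eqref{average}, $G=(p/q)\int_0^{q/p}H(k,kx)\dd x$. Here $\rho=1/(1+2x)$ stays away from $0$, so we may differentiate under the integral to get
\begin{align*}
-q\mu_1(q)=\frac{2p}{q}\int_0^{q/p}\log\frac{1+x}{1+2x}\dd x=-\frac{(1+q)\log(1+q)+(1-q)\log(1-q)}{q}.
\end{align*}
The lower bound in \eqref{small_2} is now Jensen's inequality. Finally, differentiating \eqref{gamma} twice at $\kappa=0$ gives, with $\Psi=\Gamma'/\Gamma$,
\begin{align*}
\mu_2(1)=\big(\Psi(\tfrac12)-\Psi(1)\big)^2+\Psi'(\tfrac12)-\Psi'(1)=4\log^22+\frac{\pi^2}{3}.
\end{align*}
This yields the upper bound in \eqref{small_2}. \qed

\subsection{Proof of Theorem \ref{thm_large}}

Let $z=qx/2$ and $z'=(1+q^2)x/4$, so that $0<z\leq z'$. We have $z\coth z-z=ze^{-z}/\sinh z<e^{-z}$, and $z+e^{-z}$ is increasing. Hence
\begin{align}\label{A_bound}
A_q(x)=z\coth z-z'<z+e^{-z}-z'\leq e^{-z'}.
\end{align}
Thus $g_q(x)<e^{-(1+q^2)x/8}/(\pi\sqrt x)$, and \eqref{laplace} gives the upper bound in \eqref{large_2}.

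In view of \eqref{sandwich}, the lower bound reduces to Watson's inequality $\E[e^{-\kappa V_1}]>(\pi\kappa+1)^{-1/2}$, for which we include a proof. The probability density $\tilde f(x)=e^{-x/\pi}/(\pi\sqrt x)$ has Laplace transform $(\pi\kappa+1)^{-1/2}$. The function
\begin{align*}
2\log\frac{g_1(x)}{\tilde f(x)}=\Big(\frac2\pi-\frac12\Big)x-\log\frac{\sinh(x/2)}{x/2}
\end{align*}
is concave, starts from $0$ with positive slope, and tends to $-\infty$. So \eqref{crossing} applies with $f=g_1$ and $h(x)=-e^{-\kappa x}$, and gives the inequality.

We turn to \eqref{large_N}. The function $A_q$ is analytic in the disc $|x|<2\pi$, is jointly continuous in $(q,x)$, and satisfies $A_q(0)=1$. Hence there is an $r>0$ such that $|A_q(x)-1|\leq1/2$ for all $q\in[0,1]$ and all complex $|x|\leq2r$. By Cauchy's estimates, each $a_n(q)$ is bounded uniformly in $q$, and
\begin{align*}
\bigg|\sqrt{A_q(x)_+}-\sum_{n=0}^{N-1}a_n(q)x^n\bigg|\leq C_N'x^N
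\end{align*}
for $0<x\leq r$. Since $A_q(x)_+\leq1$ by \eqref{A_bound}, the same holds for all $x>0$ with a larger $C_N'$, still independent of $q$. Multiplying by $e^{-\kappa x}/(\pi\sqrt x)$ and integrating proves \eqref{large_N}.

The values $a_1=-(1+q^2)/8$ and $a_2=q^2/24-(1+q^2)^2/128$ give \eqref{large_3}. For fixed $p$, it follows that $G^{-2}-\pi\kappa\to\pi(1+q^2)/8$ as $k\to\infty$. By \eqref{laplace}, the same quantity tends to $1$ as $k\to0$. Both constants in \eqref{large_2} are therefore optimal. \qed

\subsection{Proof of Theorem \ref{thm_cm}}

We use the following standard facts (see \cite[Chapters 1 and 3]{SSV}). Sums, products, convergent positive mixtures and finite pointwise limits of completely monotone functions are completely monotone. If $-h'$ is completely monotone, then so is $e^h$.

The idea is to cut each integral of Theorem \ref{thm_euler} into two parts. On the upper part, the integrand is itself completely monotone (Proposition \ref{prop_upper}). On the lower part, we continue the integrand analytically and examine its jump across the negative real axis. The jump takes both signs, but its negative part is outweighed by its positive part (Proposition \ref{prop_lower}). We first give a variant of the classical Stieltjes inversion argument that is suited to this situation.

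\begin{proposition}[Criterion for complete monotonicity]\label{prop_criterion}
Let $I\subset[0,\infty)$ be a compact interval. For $0<u<u_0$, let $f_u$ be analytic on $\mathbb C\setminus(-I)$, real on $(0,\infty)$, and measurable in $u$. Suppose that $S(s)=\int_0^{u_0}f_u(s)\dd u$ converges absolutely for $s>0$, and that the following conditions hold.
\begin{enumerate}[(i)]
\item There are numbers $\delta_u\geq0$, non-increasing in $u$, such that $e^{\delta_us}f_u(s)$ has a finite limit $\gamma_u\geq0$ as $|s|\to\infty$.
\item For almost every $u$, the function $f_u$ extends continuously from the upper half-plane to all but finitely many points of $-I$. Near each exceptional point $s_0$, it is $O(|s-s_0|^{-\eta})$ for some $\eta<1$.
\item The function $\psi_u(t)=-\im f_u(-t+i0)$ is integrable over $(u,t)\in(0,u_0)\times I$.
\item For almost every $t\in I$, we have $\int_v^{u_0}\psi_u(t)\dd u\geq0$ for all $v\in[0,u_0]$.
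\end{enumerate}
Then $S$ is completely monotone.
\end{proposition}

\begin{proof}
By (i), the function $e^{\delta_us}f_u(s)$ is analytic at infinity. We apply Cauchy's formula to it, on a contour that shrinks to $-I$. Using (ii) and $f_u(\bar s)=\overline{f_u(s)}$, we get
\begin{align*}
e^{\delta_us}f_u(s)=\gamma_u+\frac1\pi\int_I\frac{e^{-\delta_ut}\psi_u(t)}{s+t}\dd t,\qquad s>0.
\end{align*}
Now $e^{-\delta_u(s+t)}/(s+t)=\int_{\delta_u}^\infty e^{-(s+t)x}\dd x\leq1/s$. By (iii) and Fubini's theorem,
\begin{align*}
S(s)=\int_0^{u_0}\gamma_ue^{-\delta_us}\dd u+\frac1\pi\int_0^\infty e^{-sx}\int_Ie^{-tx}\int_{\{u:\,\delta_u<x\}}\psi_u(t)\dd u\dd t\dd x.
\end{align*}
The set $\{u:\delta_u<x\}$ is empty or an interval with right endpoint $u_0$. The innermost integral is therefore non-negative by (iv), and $S$ is the Laplace transform of a positive measure.
\end{proof}

\paragraph{Notation.}
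Fix $a,b>0$ and put $w=k/(2R)$, so that $\rho=w/(w+1)$. We consider two types of half-line, parametrized by $s>0$ and labelled by a sign $\eps$. To each we attach two functions $t$ and $m$ of $\ell\geq0$:
\begin{align*}
\eps=+1:&\qquad k=s,\quad 2R=a+bs,\quad w=\frac{s}{a+bs},\quad t(\ell)=m(\ell)=\frac{a\ell}{1+b\ell};\\
\eps=-1:&\qquad k=a+bs,\quad 2R=s,\quad w=b+\frac as,\quad t(\ell)=\frac{a}{b+\ell},\quad m(\ell)=\frac{a\ell}{b+\ell}.
\end{align*}
In both cases $m$ is strictly increasing and strictly concave, $m(0)=0$, and $\eps t'>0$. At the point $s=-t(\ell)$ we have $w=-\ell$ and $k=-\eps m(\ell)$, so that
\begin{align}\label{exponent}
2k+\eps=\eps(1-2m(\ell))\qquad\text{at }s=-t(\ell).
\end{align}
Let $w_\infty=b^{-\eps}$ be the value of $w$ at $s=\infty$. For $0\leq u\leq v\leq1$, partial fractions in $s$ give
\begin{align}\label{Lambda}
\Lambda_{u,v}(s):=\log\frac{w+v}{w+u}=\int_u^v\frac{\mathrm d\ell}{w+\ell}=\int_u^v\bigg(\frac{1}{w_\infty+\ell}+\frac{t'(\ell)}{s+t(\ell)}\bigg)\dd\ell.
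\end{align}
The last expression is analytic in $s$ outside $-t([u,v])$, including at infinity. Its boundary values from the upper half-plane satisfy
\begin{align}\label{jump}
\im\Lambda_{u,v}(-t(\ell)+i0)=-\eps\pi\,\mathbf 1_{\{u<\ell<v\}},\qquad \ell\neq u,v.
\end{align}

Write $F_{+1}=H$ and $F_{-1}=G$. The substitution $y=(w+u)/(w+1)$ in Theorem \ref{thm_euler} gives
\begin{align}\label{F}
F_\eps=\frac2\pi\int_0^1e^{-(2k+\eps)\Lambda_{u,1}}\,W_\eps(u)\dd u,
\end{align}
with the weights
\begin{align}\label{W}
\begin{aligned}
W_{+1}(u)&=\frac{w+1}{\sqrt{u(1-u)(2w+u)(2w+1+u)}}=\frac{\exp\big(\frac12\Lambda_{u/2,1}+\frac12\Lambda_{(1+u)/2,1}\big)}{2\sqrt{u(1-u)}},\\
W_{-1}(u)&=\sqrt{\frac{u(2w+u)}{(1-u)(2w+1+u)}}=\sqrt{\frac{u}{1-u}}\,\exp\big(-\tfrac12\Lambda_{u/2,(1+u)/2}\big).
\end{aligned}
\end{align}
We will show that $F_\eps$ is completely monotone along the half-line of type $\eps$.

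\begin{proposition}[The upper part]\label{prop_upper}
For every $u\in(0,1)$, the weight $W_\eps(u)$ is a completely monotone function of $s$. If $m(u)\geq1/2$, then so is $e^{-(2k+\eps)\Lambda_{u,1}}$.
\end{proposition}

\begin{proof}
By \eqref{Lambda}, each $\eps\Lambda_{u,v}$ is a constant plus a completely monotone function. The first claim then follows from \eqref{W}. For the second, note that $k$ is affine in $s$ with slope $k'>0$. By \eqref{exponent} and \eqref{Lambda},
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\big[(2k+\eps)\Lambda_{u,1}\big]=\int_u^1\bigg(\frac{2k'}{w_\infty+\ell}+\frac{|t'(\ell)|\,(2m(\ell)-1)}{(s+t(\ell))^2}\bigg)\dd\ell.
\end{align*}
This is completely monotone, since $m(\ell)\geq1/2$ on $[u,1]$.
\end{proof}

We now choose the cutting point. Put $u_0=1$ if $\eps=+1$ and $m(1)\leq1/2$, or if $\eps=-1$ and $m(1)<1$. Otherwise, define $u_0\in(0,1)$ by $m(u_0)=1/2$. In all cases,
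\begin{align}\label{cut1}
m(u_0)<1,\qquad\text{and}\qquad m(u_0)\leq\tfrac12\ \text{ if }\eps=+1.
\end{align}
Strict concavity gives $m(2\ell)<2m(\ell)$ for $\ell>0$. Hence, whenever $u_0<1$,
\begin{align}\label{cut2}
2\ell<u_0\ \text{ if }m(\ell)<\tfrac14,\qquad\text{and}\qquad u_0<\tfrac12\ \text{ if }\eps=-1.
\end{align}

\begin{proposition}[The lower part]\label{prop_lower}
For $0<u<u_0$, let $f_u(s)=e^{-(2k+\eps)\Lambda_{u,u_0}}W_\eps(u)$. Then $S(s)=\int_0^{u_0}f_u(s)\dd u$ is completely monotone.
\end{proposition}

\begin{proof}
The integrand is positive for $s>0$, and the integral is finite by \eqref{F}. We check the conditions of Proposition \ref{prop_criterion} with $I=t([0,1])$. Formulas \eqref{Lambda} and \eqref{W} provide the analytic continuation of $f_u$.

\medskip\noindent
\emph{Conditions (i) and (ii).} The functions $\Lambda_{u,v}$ are analytic at infinity and real for $s>0$. Hence (i) holds with
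\begin{align*}
\delta_u=2k'\log\frac{w_\infty+u_0}{w_\infty+u}.
\end{align*}
The exceptional points in (ii) are $s_0=-t(\ell)$ with $\ell\in\{u/2,\,(1+u)/2,\,u,\,u_0,\,1\}$. The first four of these are distinct unless $u=2u_0-1$. At the first two, $f_u=O(|s-s_0|^{-1/2})$. At $\ell=u$ and $\ell=u_0$, \eqref{exponent} gives $f_u=O(|s-s_0|^{-|1-2m(\ell)|})$, and $|1-2m(\ell)|<1$ by \eqref{cut1}. If $u_0<1$, then $f_u$ is bounded near the fifth point. This proves (ii).

\medskip\noindent
\emph{Boundary values.} From now on we evaluate $f_u$ at $s=-t(\ell)+i0$, where $0<\ell<1$, and we write $m=m(\ell)$ and $\psi_u=-\im f_u$. By \eqref{exponent} and \eqref{W},
\begin{align}\label{modulus}
|f_u|=\bigg|\frac{u-\ell}{u_0-\ell}\bigg|^{\eps(1-2m)}\frac{(1-\ell)^{(1+\eps)/2}\,|u(2\ell-u)|^{-\eps/2}}{|(1-u)(1+u-2\ell)|^{1/2}}.
\end{align}
This expression is invariant under the reflection $u\mapsto2\ell-u$.

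By \eqref{exponent} and \eqref{jump}, the argument of $e^{-(2k+\eps)\Lambda_{u,u_0}}$ is $\pi(1-2m)\mathbf 1_{\{u<\ell<u_0\}}$, while
\begin{align*}
\arg W_{+1}(u)=-\frac\pi2\big(\mathbf 1_{\{u<2\ell\}}+\mathbf 1_{\{u<2\ell-1\}}\big),\qquad \arg W_{-1}(u)=-\frac\pi2\,\mathbf 1_{\{2\ell-1<u<2\ell\}}.
\end{align*}
If $\ell>u_0$, then $\arg f_u\in\{0,-\pi/2,-\pi\}$, so $\psi_u\geq0$. If $\ell<u_0$, then $\psi_u=0$ for $u>2\ell$, and
\begin{align}\label{signs}
\psi_u=|f_u|\cdot
\begin{cases}
1, & u\in U_1=(\ell,\min(2\ell,u_0)),\\
-\cos(2\pi m), & u\in U_2=((2\ell-1)_+,\ell),\\
\eps\sin(2\pi m), & u\in U_3=(0,(2\ell-1)_+).
\end{cases}
\end{align}
When $\eps=-1$ and $u_0=1$, we also use the variable $y=|u-\ell|/(1-\ell)$. For $u<2\ell$, on either side of $\ell$, \eqref{modulus} becomes
\begin{align}\label{yform}
|f_u|\,|\mathrm du|=\frac{y^{2m-1}\chi(y)}{|1-y^2|^{1/2}}\,|\mathrm dy|,\qquad \chi(y)=\sqrt{\big(\ell^2-(1-\ell)^2y^2\big)_+}.
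\end{align}

\medskip\noindent
\emph{Condition (iii).} Since $t'$ is bounded on $[0,1]$, it suffices to integrate with respect to $\ell$ in place of $t$. Below, $C$ denotes constants that depend only on $a$ and $b$. If $u_0<1$, then $1-2m=O(|\ell-u_0|)$, so both functions $|u_0-\ell|^{\pm(1-2m)}$ are bounded.

Let $\eps=+1$. The first factor in \eqref{modulus} is at most $1$ for $\ell>u_0$, and at most $|u_0-\ell|^{2m-1}$ for $\ell<u_0$. Its product with $1-\ell$ is therefore bounded, whether $u_0<1$ or $u_0=1$. Thus
\begin{align*}
|\psi_u|\leq C\big(u(1-u)\,|2\ell-u|\,|1+u-2\ell|\big)^{-1/2}.
\end{align*}
The two singularities in $\ell$ lie at distance $1/2$ from each other. The integral over $\ell$ is hence at most $C(u(1-u))^{-1/2}$, which is integrable in $u$.

Let $\eps=-1$. Only $u<2\ell$ contributes, and there $u(2\ell-u)\leq\ell^2$. Note also that $\ell/m=(b+\ell)/a$ is bounded. Suppose first that $u_0<1$, so that $u_0<1/2$ by \eqref{cut2}. For $\ell<u_0$ we get $|\psi_u|\leq C\ell|u-\ell|^{2m-1}$, whose integral over $u$ is at most $C\ell/m$. For $\ell>u_0$ we get $|\psi_u|\leq C|1+u-2\ell|^{-1/2}$, whose integral over $u$ is bounded as well. If instead $u_0=1$, then \eqref{yform} gives
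\begin{align*}
\int_0^1|\psi_u|\dd u\leq2\ell\int_0^{1/(1-\ell)}\frac{y^{2m-1}\dd y}{|1-y^2|^{1/2}}\leq C\Big(\frac\ell m+(1-\ell)^{-m(1)}\Big).
\end{align*}
Here we used $y^{2m-2}\leq y^{m(1)-1}$ for $y\geq2$. The right-hand side is integrable in $\ell$ because $m(1)<1$. This proves (iii).

\medskip\noindent
\emph{Condition (iv).} For $\ell>u_0$ there is nothing to prove. Fix $\ell<u_0$ and put $T(v)=\int_v^{u_0}\psi_u\dd u$.

We first show that $T(v)\geq0$ for $v\geq(2\ell-1)_+$. For $v\geq\ell$, this is clear from \eqref{signs}. It is also clear if $u_0<1$ and $m\geq1/4$, since then $m<1/2$ and $\cos(2\pi m)\leq0$. Otherwise we have $u_0=1$, or $2\ell<u_0$ by \eqref{cut2}. In either case $u\mapsto2\ell-u$ maps $U_2$ onto $U_1$. The symmetry of \eqref{modulus} then gives, for $(2\ell-1)_+\leq v<\ell$,
\begin{align*}
T(v)\geq\int_{U_1}|f_u|\dd u-\int_{U_2}|f_u|\dd u=0.
\end{align*}

It remains to consider $0\leq v<2\ell-1$, which requires $\ell>1/2$. If $\eps\sin(2\pi m)\geq0$, then $T(v)\geq T(2\ell-1)\geq0$. By \eqref{cut1}, the only other case is $\eps=-1$ and $m<1/2$. Then $u_0>1/2$ forces $u_0=1$ by \eqref{cut2}. As $\psi_u\leq0$ on $U_3$, we have $T(v)\geq T(0)$. By \eqref{signs} and \eqref{yform},
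\begin{align*}
T(0)=(1-\cos(2\pi m))J_1-\sin(2\pi m)J_2=2\sin(\pi m)\big(\sin(\pi m)J_1-\cos(\pi m)J_2\big),
\end{align*}
where $J_1$ and $J_2$ are the integrals of $y^{2m-1}\chi(y)|1-y^2|^{-1/2}$ over $(0,1)$ and $(1,\infty)$. The function $\chi$ is non-increasing, so the beta integral gives
\begin{align*}
J_1\geq\frac{\chi(1)\sqrt\pi}{2}\,\frac{\Gamma(m)}{\Gamma(m+1/2)},\qquad J_2\leq\frac{\chi(1)\sqrt\pi}{2}\,\frac{\Gamma(1/2-m)}{\Gamma(1-m)}.
\end{align*}
By Euler's reflection formula,
\begin{align*}
\sin(\pi m)\frac{\Gamma(m)}{\Gamma(m+1/2)}=\frac{\pi}{\Gamma(1-m)\Gamma(m+1/2)}=\cos(\pi m)\frac{\Gamma(1/2-m)}{\Gamma(1-m)}.
\end{align*}
Therefore $T(0)\geq0$, and (iv) is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cm}]
Since $\Lambda_{u,1}=\Lambda_{u,u_0}+\Lambda_{u_0,1}$ for $u<u_0$, we can write \eqref{F} as
\begin{align*}
\frac\pi2F_\eps=e^{-(2k+\eps)\Lambda_{u_0,1}}\,S+\int_{u_0}^1e^{-(2k+\eps)\Lambda_{u,1}}\,W_\eps(u)\dd u.
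\end{align*}
If $u_0=1$, the right-hand side is just $S$. If $u_0<1$, then $m\geq1/2$ on $[u_0,1]$. In both cases, Propositions \ref{prop_upper} and \ref{prop_lower} show that $F_\eps$ is completely monotone in $s$.

For $\eps=-1$, this is the complete monotonicity of $G$. For $\eps=+1$, it is that of $H$. Replacing $R$ by $\tau R$ only replaces $(a,b)$ by $(\tau a,\tau b)$, so \eqref{average} shows that $G$ is completely monotone along half-lines of type $+1$ too. Since $G$ is continuous, pointwise limits extend both conclusions to all $a,b\geq0$ with $a+b>0$.

Finally, take a point $(k,R)$ of the open quadrant. The line through it with direction $(\alpha,\beta)$ meets the quadrant in a half-line that starts on one of the two axes. After a rescaling of the parameter, this is one of the half-lines just treated. Along it, $G=\int_{[0,\infty)}e^{-sx}\nu(\mathrm dx)$ for a positive measure $\nu$. As $s\to0$ we have $\kappa\to0$, and so $G\to1$ by \eqref{small_N}. Hence $\nu$ is a probability measure. It is not concentrated at $0$, because $G<1$. Thus $\int x^ne^{-sx}\nu(\mathrm dx)>0$ for all $n\geq0$ and $s>0$, which is \eqref{cm}.
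\end{proof}

\begin{thebibliography}{99}

\bibitem{AGN} U.~Abel, W.~Gawronski and T.~Neuschel. Complete monotonicity and zeros of sums of squared Baskakov functions. \emph{Appl. Math. Comput.} 258 (2015), 130--137. arXiv:1411.7945.

\bibitem{Elezovic} N.~Elezovi\'c. The mean absolute deviation of the classical discrete distributions: collapse identities, complete asymptotic expansions, and enveloping series. arXiv:2608.06232, 2026.

\bibitem{Lloyd} J.~O. Lloyd-Smith, S.~J. Schreiber, P.~E. Kopp and W.~M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature} 438 (2005), 355--359.

\bibitem{MJ} J.~B. McDonald and B.~C. Jensen. An analysis of some properties of alternative measures of income inequality based on the gamma distribution function. \emph{J. Amer. Statist. Assoc.} 74 (1979), 856--860.

\bibitem{ML} R.~McVinish and R.~J.~G. Lester. A graphical exploration of the relationship between parasite aggregation indices. arXiv:2409.03186, 2024.

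\bibitem{MHZ} M.~Milewska, R.~van der Hofstad and B.~Zwart. Two more ways of spelling Gini Coefficient with Applications. arXiv:2201.12298, 2022.

\bibitem{Ramasubban} T.~A. Ramasubban. The mean difference and the mean deviation of some discontinuous distributions. \emph{Biometrika} 45 (1958), 549--556.

\bibitem{SSV} R.~L. Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}. Second edition, De Gruyter, 2012.

\bibitem{SS} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem{Watson} G.~N. Watson. A note on gamma functions. \emph{Edinburgh Math. Notes} 42 (1959), 7--9.

\end{thebibliography}

\end{document}
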